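\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^{\top}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\cvl}{\overset{\mathcal L}{\underset{n\to\infty}{\longrightarrow}}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\title{Islands and holes of the LAD empirical likelihood region\\ in a nonlinear model with missing responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the empirical likelihood (EL) confidence region built on least absolute deviation (LAD) scores is connected near the true parameter. In a linear model with a continuous design it is connected and has no holes, with probability tending to one. In an intrinsically nonlinear model this is false. With two parameters, the numbers of detached components and of holes converge to conditionally independent Poisson variables with a common random mean. With $d\ge3$ parameters, the numbers of those which are not abnormally thin, divided by $n^{d/2-1}$, converge to a common random limit. One formula gives both limits, in terms of a Poisson hyperplane tessellation and a Gaussian curvature matrix. Its value is positive exactly when this matrix has a positive eigenvalue. The results cover the EL statistic and its quadratic approximation, with responses missing at random.

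\noindent{\it keywords:} nonlinear median regression; response missing at random; empirical likelihood; connected components; intrinsic curvature.
\end{abstract}

\section{Introduction}
An attraction of the empirical likelihood (EL) method is that the data choose the shape of the confidence region. Whoever draws this region by following one contour assumes that it is in one piece. For a mean the region is convex (Owen, 1990), and for smooth functions of a mean it is connected (Hall and La Scala, 1990).

Ciuperca (2010) considers the nonlinear model $Y=f(X,\beta)+\varepsilon$ with responses missing at random. She proves Wilks' theorem for the EL statistic based on least absolute deviation (LAD) scores and for its quadratic approximation, and recommends the corresponding region when the errors have outliers. As a function of $\beta$, this statistic varies in two ways. It jumps when a residual changes sign, and between the jumps it moves smoothly with the gradient of $f$. The first effect is absent for least squares, and the second is absent in a linear model. We show that together they break the region into pieces.

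For discontinuous estimating functions, Molanes Lopez et al.\ (2009) obtain limit laws of the EL statistic, and Peng and Schick (2018) a uniform local quadratic expansion. Such an expansion places the region between two close ellipsoids, but does not determine its topology. Sign-based regions with exact coverage are studied by Chernozhukov et al.\ (2009) and Coudin and Dufour (2009), while Whang (2006) smooths the scores. It is known that a region can have distant components when the population equation has several roots; see Liang and Chen (2023) on this multiple root problem. The components studied here lie within $O_{\PP}(n^{-1/2})$ of the true value and need no second root. We know of no earlier result on their existence or their number.

In this paper we count these components, called islands, and also the holes of the region. Both numbers have a mixed Poisson limit when $\beta$ has dimension $d=2$, and their scale is $n^{d/2-1}$ when $d\ge3$. The limit depends on the intrinsic curvature of Bates and Watts (1980), through a sign analogue of the residual curvature matrix of Hamilton et al.\ (1982). For least squares that matrix only deforms the ellipsoid slightly. Concerning the method, local limit approximations for sign scores appear in Portnoy (2012), and Wang et al.\ (2026) count the local minima of a nonsmooth empirical risk by moment and local limit calculations. Here the value of the statistic must be resolved to within $1/n$, jointly at several points.

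Section 2 gives the model and the assumptions. The limit theorems are stated in Section 3, and Section 4 treats the linear model. In Section 5 the assumptions are checked for two standard regression functions. All proofs are collected in Section 6.

\section{Notations and model}
Consider
\begin{equation}
Y_i=f(X_i,\beta^0)+\varepsilon_i,\qquad i=1,\dots,n,\qquad \beta^0\in\R^d,\quad d\ge2,
\end{equation}
where $(X_i,\delta_i,\varepsilon_i)$ are independent copies of $(X,\delta,\varepsilon)$, and $Y_i$ is observed if $\delta_i=1$ and missing if $\delta_i=0$. Let $\pi(x)=\PP[\delta=1|X=x]$ and $f_i(\beta)=f(X_i,\beta)$. Dots denote derivatives in $\beta$. We use the following assumptions.

\medskip\noindent
{\bf (H1)} $\varepsilon$ is independent of $(X,\delta)$, has median zero, and has a bounded Lipschitz density $e$ with $e_0=e(0)>0$.\\
{\bf (H2)} Near $\beta^0$, $f(x,\cdot)$ is of class $C^3$, with derivatives of orders 1 to 3 bounded uniformly in $(x,\beta)$.\\
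{\bf (H3)} $\E[\pi(X)]>0$ and, for some $\kappa\in(0,1)$, all $\xi\in\R^d$ and all $\beta$ near $\beta^0$,
\[
\big|\E[\pi(X)\exp(\mathrm i\,\xi\T\dot f(X,\beta))]\big|\le C\|\xi\|^{-\kappa}.
\]
Normal, Laplace and Cauchy errors satisfy (H1). By Esseen's concentration inequality, (H3) implies
\begin{equation}\label{slab}
\PP[\delta=1,\ |u\T\dot f(X,\beta)-y|\le\epsilon]\le C\epsilon^\kappa\qquad(\|u\|=1,\ y\in\R).
\end{equation}
Let $\mu$ be the measure $\PP[\delta=1,\dot f(X,\beta^0)\in\cdot\,]$. By (\ref{slab}), $A=\int aa\T\mu(da)$ is positive definite. The statistics below are invariant under linear changes of parameter, so {\it we take $A=I_d$}. The part of the Hessian orthogonal to the tangent space of the model is then
\[
K(x)=\ddot f(x,\beta^0)-\sum_{k=1}^d\frac{\partial f}{\partial\beta_k}(x,\beta^0)M_k,\qquad
M_k=\E\Big[\delta\,\frac{\partial f}{\partial\beta_k}(X,\beta^0)\,\ddot f(X,\beta^0)\Big].
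\]
{\bf (H4)} The intrinsic curvature is not zero: $\E[\delta\|K(X)\|^2]>0$.

\medskip
Let $G$ be the centred Gaussian symmetric matrix with $\E[G_{jk}G_{lm}]=\E[\delta K_{jk}(X)K_{lm}(X)]$. Under (H4), $G\neq0$ almost surely.

Put $s_i(\beta)=\delta_i\,\sgn(Y_i-f_i(\beta))$, with $\sgn(0)=0$. For $s\in[-1,1]^n$ define
\[
S(s,\beta)=\sum_i s_i\dot f_i(\beta),\quad B(s,\beta)=\sum_i s_i^2\dot f_i(\beta)\dot f_i(\beta)\T,\quad
\ell(s,\beta)=2\sup_{\lambda}\sum_i\rho\big(s_i\lambda\T\dot f_i(\beta)\big),
\]
and let $S(\beta)=S(s(\beta),\beta)$ and $l_n(\beta)=\ell(s(\beta),\beta)$. For $\rho(x)=\log(1+x)$, $l_n$ is the empirical log-likelihood ratio of the LAD scores. For $\rho(x)=x-x^2/2$ it is the approximation $S\T B^{-1}S$, which Ciuperca (2010) uses to compute the region. All results hold for both choices.

Fix $c>0$, for example a quantile of $\chi^2(d)$. To leave distant roots aside, fix also a sufficiently small ball $U$ centred at $\beta^0$, independent of $n$. We study
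\[
CR_n=\{\beta\in U;\ l_n(\beta)\le c\}.
\]
An {\it island} is a connected component of $CR_n$ which does not meet $\{l_n\le c/2\}$. A {\it hole} is a component of $U\setminus CR_n$ which does not meet $\{l_n\ge2c\}$. Their numbers are $N_n^+$ and $N_n^-$.

\section{Asymptotic properties}
The first lemma shows that the thresholds $c/2$ and $2c$ only serve to single out the main body of the region and its exterior.

\begin{lemma}\label{Ldesc}
Assume (H1), (H2) and (\ref{slab}). There is a power $L_0$ of $\log n$ such that, with probability tending to one, $\{l_n<c-L_0/n\}$ lies in one component of $CR_n$ and $\{l_n>c+L_0/n\}$ lies in one component of $U\setminus CR_n$. The sets $CR_n$ and $U\setminus CR_n$ then have $1+N_n^+$ and $1+N_n^-$ components.
\end{lemma}

To describe the limit, consider the hyperplanes $\{x;\ a\T x=y\}$, where $(a,y)$ runs over a Poisson process of intensity $\mu(da)\,dy$. They cut $\R^d$ into bounded convex cells (Schneider and Weil, 2008, Chapter 10). Fix a unit vector $u$ and $\gamma\in\R^d\setminus\{0\}$. A facet of a cell $P$ is {\it descending} if its outer normal has a positive scalar product with $u$, and {\it ascending} if this product is negative. The {\it lowest} and {\it highest} vertices of $P$ minimise and maximise $\gamma\T x$. Define the open intervals
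\begin{equation}\label{W}
W^+(P)=\Big(\min_{\bar P}\gamma\T x,\ \min_{\text{desc.\ facets}}\gamma\T x\Big),\qquad
W^-(P)=\Big(\max_{\text{asc.\ facets}}\gamma\T x,\ \max_{\bar P}\gamma\T x\Big).
\end{equation}
The length $|W^+(P)|$ is the depth to which $P$ can be filled before it leaks through a descending facet. With $Q=[-1/2,1/2]^d$, let
\[
D(u,\gamma)=\E\sum_{P:\ \text{lowest vertex in }Q}|W^+(P)|,\qquad D(u,0)=0,
\]
and, $du$ being the surface measure,
\begin{equation}\label{Theta}
\Theta(G)=\frac{c^{(d-1)/2}}{2^d\,e_0}\int_{\|u\|=1}D(u,Gu)\,du .
\end{equation}

\begin{lemma}\label{Lpos}
$\Theta(G)$ is finite. It is positive if and only if $G$ has a positive eigenvalue.
\end{lemma}

\begin{theorem}\label{T2}
Let $d=2$. Under (H1)--(H4), $(N_n^+,N_n^-)\cvl(N^+,N^-)$, where, given $G$, the variables $N^+$ and $N^-$ are independent and Poisson with mean $\Theta(G)$.
\end{theorem}

\begin{theorem}\label{T3}
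Let $d\ge3$, and let $\bar N_n^+$ and $\bar N_n^-$ be the numbers of islands and of holes which contain a ball of radius $1/(n\log n)$. Under (H1)--(H4),
\[
n^{1-d/2}\,(\bar N_n^+,\bar N_n^-)\cvl(\Theta(G),\Theta(G)).
\]
\end{theorem}

The exponent can be understood as follows. The hypersurfaces $Y_i=f_i(\beta)$ cut the region into about $n^{d/2}$ cells of size $1/n$. Across a facet $l_n$ jumps by about $n^{-1/2}$, and inside a cell it varies by about $1/n$. Hence the level $c$ passes through about $n^{d/2-1}$ cells. In some of them the accepted part touches only facets across which $l_n$ jumps upwards, and this part is an island.

Since $G$ and $-G$ have the same law, Lemma \ref{Lpos} gives $\PP[\Theta(G)>0]\ge1/2$. We deduce:

\begin{corollary}
Assume (H1)--(H4). If $d=2$, then $\PP[CR_n\text{ is disconnected}]\to1-\E[e^{-\Theta(G)}]>0$. If $d\ge3$, then for every sequence $k_n=o(n^{d/2-1})$,
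\[
\liminf_{n\to\infty}\PP[N_n^+>k_n,\ N_n^->k_n]\ge\PP[G\text{ has a positive eigenvalue}]\ge1/2.
\]
\end{corollary}

\begin{remark}
The typical size of an island is $1/n$, so Theorem \ref{T3} omits only abnormally thin components. We do not bound their number when $d\geq3$. Theorem \ref{T2} counts all components. By (\ref{Theta}), the intensity is proportional to the scale $1/e_0$ of the errors and to the size of the curvature. The asymptotic coverage probability is not affected.
\end{remark}

\section{Special case of the linear model}
In a linear model the statistic has jumps of the same size and the boundary of the region is just as rough. Nevertheless there is neither island nor hole, of any size, in any dimension.

\begin{theorem}\label{Tlin}
Let $f(x,\beta)=x\T\beta$, where $X$ is bounded and has a bounded density on $\R^d$. Assume (H1) and $\E[\pi(X)]>0$. Then $\PP[N_n^++N_n^->0]=O(n^{-1/2}\log^Cn)$ for some $C$.
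\end{theorem}

\section{An application}
Let $X$ be real, with a density $p$ on a compact interval, and let $\pi p$ be piecewise $C^1$ with positive integral. Let $f$ be analytic in $(x,\beta)$ in a neighbourhood of this interval times $\{\beta^0\}$. Then (H3) holds as soon as the constant 1 and the $d$ coordinates of $\dot f(\cdot,\beta^0)$ are linearly independent. Indeed, by compactness there is $m$ such that $\max_{1\le j\le m}|\partial_x^j\,u\T\dot f(x,\beta)|$ is bounded below, uniformly in $x$, in unit $u$ and in $\beta$ near $\beta^0$. Van der Corput's lemma (Stein, 1993, Chapter VIII) then gives the decay $\|\xi\|^{-1/m}$. Note that (H3) excludes a free intercept.

Ciuperca (2010) uses the regression functions
\[
\frac{\beta_1}{\beta_1-\beta_2}\big(e^{-\beta_2x}-e^{-\beta_1x}\big)\qquad\text{and}\qquad\frac{e^{-\beta_1x}}{\beta_2+\beta_3x}.
\]
Take positive parameters, with $\beta_1\ne\beta_2$ in the first case and $x\ge0$ in the second. For the first function, only $\partial f/\partial\beta_j$ contains the term $xe^{-\beta_jx}$, and $\partial^2f/\partial\beta_1^2$ contains $x^2e^{-\beta_1x}$. For the second, the first derivatives span the functions $q(x)f/(\beta_2+\beta_3x)$ with $q$ a polynomial of degree at most 2. This space contains neither 1 nor $\partial^2f/\partial\beta_1^2=x^2f$. So (H2)--(H4) hold in both cases for a design as above. Theorem \ref{T2} applies to the first model. In the second, with limiting probability at least $1/2$, the number of components is at least of order $\sqrt n$.

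\section{Appendix: proofs}
The letter $C$ denotes a constant and $L$ a power of $\log n$; both may change at each occurrence. A probability is {\it negligible} if it is $O(n^{-k})$ for every $k$. We set
\[
r=\log^2n,\qquad R=\log^3n,\qquad \eta=\exp(-\sqrt{\log n}),
\]
so that $L\eta^\epsilon\to0$ for every $\epsilon>0$, while $1/\eta=n^{o(1)}$. Write $a_i=\dot f_i(\beta^0)$, $s_i^0=s_i(\beta^0)$ and
\[
Z_n=n^{-1/2}\sum_is_i^0a_i,\qquad G_n=n^{-1/2}\sum_is_i^0K(X_i).
\]
By the central limit theorem, $(Z_n,G_n)$ converges in law to $(Z,G)$, with $Z$ standard normal. To each $\beta$ we attach
\[
t=\sqrt n(\beta-\beta^0),\qquad z=Z_n-2e_0t,\qquad y_i(\beta)=n(Y_i-f_i(\beta)).
\]
Let $V=\{\beta;\ \|t\|\le\log^2n\}$. Only indices with $\delta_i=1$ are considered. The {\it wall} $i$ is the set $\{y_i=0\}$, and $i$ is {\it local} at $\beta$ if $|y_i(\beta)|\le R$. Only local walls come within $10r/n$ of $\beta$.

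\subsection{Expansions and descent}

\begin{lemma}\label{Lexp}
Under (H1), (H2) and (\ref{slab}), there are $c_0>0$ and an event $\Omega$ with negligible complement on which the following hold.

(i) $l_n>2c$ and $\|z\|^2>2c$ on $U\cap\{\|t\|\ge\frac12\log^2n\}$. Each $\beta\in V$ has at most $\log^4n$ local indices.

(ii) The ends of every segment in $V$ of length $r/n$ and unit direction $w$ are separated by a wall with $|w\T a_i|\ge c_0$. Two points of $V$ with the same sign vector are less than $r/n$ apart.

(iii) Let $\beta\in V$, $\|\beta'-\beta\|\le10r/n$, and let $s\in[-1,1]^n$ differ from $s(\beta)$ only at local indices. Then, uniformly,
\begin{align}
&S(s,\beta')=\sqrt n\,z+O(Ln^{1/4}),\qquad \ell(s,\beta')=\|z\|^2+O(Ln^{-1/4}),\label{e1}\\
&\nabla_\beta\ell(s,\beta')=2G_nz+O(Ln^{-1/4}),\label{e2}\\
&\ell(s,\beta')=l_n(\beta)+\tfrac2n\,S(\beta)\T\textstyle\sum_i(s_i-s_i(\beta))a_i+O(L/n),\label{e3}\\
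&\ell(s,\beta)=(S\T B^{-1}S)(s,\beta)+\psi(\beta)/n+O(Ln^{-5/4}),\label{e4}
\end{align}
where $\psi(\beta)=O(L)$ depends on the data only through $(X_i,\delta_i,s_i^0)_{i\le n}$.
\end{lemma}

\pf{Lemma \ref{Lexp}}
Each probability bound below follows from Bernstein's inequality on a net of polynomial size. The same inequality bounds by $L$ the number of signs which change within $n^{-2}$ of a point of the net.

(i) On $U$ we have $\E S(\beta)=-2ne_0(\beta-\beta^0)+O(n\|\beta-\beta^0\|^2)$ and $\|S-\E S\|\le\sqrt n\log n$. The choice $\lambda=S/(Cn)$ gives $l_n\ge\|S\|^2/(Cn)$. This proves the first claim for small $U$. The number of local indices has mean $O(R)$, which gives the second.

(ii) By (\ref{slab}), for small $c_0$ each observation has probability at least $r/(Cn)$ of giving a wall with $|w\T a_i|\ge2c_0$ across the middle third of a given segment. This gives the first claim. Since $\dot f_i=a_i+O(Ln^{-1/2})$ on $V$, such an $f_i$ is monotone in direction $w$ throughout $V$, which gives the second.

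(iii) Let $\phi(x,\beta)$ be an entry of $\ddot f$, or a product of at most three entries of $\dot f$. The variable $s_i(\beta)\phi(X_i,\beta)-s_i^0\phi(X_i,\beta^0)$ has variance $O(Ln^{-1/2})$. Hence
\begin{equation}\label{bah}
\sum_is_i\phi(X_i,\beta')=\sum_is_i^0\phi(X_i,\beta^0)-2e_0\sqrt n\,\E[\delta\phi(X,\beta^0)\dot f(X,\beta^0)\T]\,t+O(Ln^{1/4}).
\end{equation}
Sums weighted by $s_i^2$ or $s_i^4$ equal their expectation at $\beta^0$ up to $O(L\sqrt n)$. In particular $B=nI_d+O(L\sqrt n)$. By concavity, the maximiser in the definition of $\ell$ is $\lambda=S/n+O(L/n)$, and (\ref{e1}) follows. The implicit function theorem shows that $\ell$ is of class $C^2$ there, with
\[
\nabla_\beta\ell=2\sum_is_i\big(1-s_i\lambda\T\dot f_i+O(L/n)\big)\ddot f_i\lambda,\qquad \partial\ell/\partial s_i=2\lambda\T a_i+O(L/n).
\]
Up to $O(Ln^{1/4})$, we have $\sum s_i\ddot f_i=\sqrt n(G_n+\sum_kz_kM_k)$ by (\ref{bah}), and $\sum s_i^2(\lambda\T\dot f_i)\ddot f_i=\sqrt n\sum_kz_kM_k$. This proves (\ref{e2}). For all the pairs $(s,\beta')$ considered, $S(s,\beta')=S(\beta)+O(L)$, so $\lambda=S(\beta)/n+O(L/n)$. Integrating the two derivatives gives (\ref{e3}).

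For quadratic $\rho$, (\ref{e4}) holds with $\psi=0$. For the logarithm, use $2\rho(x)=2x-x^2+\frac23x^3-\frac12x^4+O(|x|^5)$. The maximisers for both choices of $\rho$ satisfy $\sqrt n\lambda=z+O(Ln^{-1/4})$. For such $\lambda$, by (\ref{bah}), the terms of degree at least 3 add up to $\psi/n+O(Ln^{-5/4})$, where
\[
\psi=\tfrac23n^{-1/2}\sum_is_i^0(z\T a_i)^3-\int\big[\tfrac43e_0(z\T a)^3a\T t+\tfrac12(z\T a)^4\big]\mu(da).
\]
This proves (\ref{e4}).\fin

\pf{Lemma \ref{Ldesc}}
We prove the claims on $\Omega$. Let $c/2\le l_n(\beta)\le2c$, and move from $\beta$ a distance $r/n$ in the direction $w=S(\beta)/\|S(\beta)\|$. If $|w\T a_i|>Ln^{-1/2}$, then $f_i$ is monotone along the segment and $(s_i(\beta')-s_i(\beta))w\T a_i\le0$. The other local indices contribute $O(L/n)$ to (\ref{e3}). So $l_n\le l_n(\beta)+L_0/n$ on the segment, for a suitable $L_0$. By Lemma \ref{Lexp}(ii), $l_n\le l_n(\beta)-n^{-1/2}/C$ at its end.

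Iterating, we join every point of $\{l_n<c-L_0/n\}$, inside $CR_n$, to $\{l_n\le c/2\}$. By (\ref{e1}), the latter set is nonempty and lies in the ball $\{\|z\|^2\le2c/3\}\subset CR_n$. Moving along $-w$, we likewise join every point of $\{l_n>c+L_0/n\}$, outside $CR_n$, to the connected set $U\cap\{\|z\|^2\ge3c/2\}$, which is disjoint from $CR_n$.\fin

\pf{Lemma \ref{Lpos}}
If $W^+(P)\ne\emptyset$, all facets at the lowest vertex $v$ are ascending. The ray from $v$ in direction $u$ therefore enters $P$. It leaves $P$ through a descending facet, after a length $\tau$, so that $0<|W^+(P)|\le\tau\,\gamma\T u$. In particular $D(u,\gamma)=0$ when $\gamma\T u\le0$, and $\Theta(G)=0$ when $G$ has no positive eigenvalue.

Let $\nu$ be the number of hyperplanes meeting $Q$. Let $T$ be the least $|y|$ among the hyperplanes with $|y|\ge C$ and $\sgn(y)a\T u\ge c_0$. Then $\tau\le CT$ for $v\in Q$, and
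\begin{equation}\label{UI}
\sum_{P:\ \text{lowest vertex in }Q}|W^+(P)|\le C\|\gamma\|\,\nu^d\,T .
\end{equation}
Both $\nu$ and $T$ have exponential tails, uniformly in $u$. So $\Theta$ is finite.

Now let $Gu$ be a positive multiple of $u$, and put $\tilde a=\sgn(a\T u)a$. As $A=I_d$, we have $u=\int|a\T u|\,\tilde a\,\mu(da)$. Since $\mu$ charges no hyperplane, $u$ is interior to the convex cone generated by the support of $\tilde a$. By Carath\'eodory's theorem, $Gu$ is interior to the cone generated by $\tilde a_1,\dots,\tilde a_d$ for a set of $d$-tuples of positive $\mu^{\otimes d}$ measure. At a vertex with such normals, the cell entered in direction $u$ has $W^+\neq\emptyset$. For each tuple this property is open in $u$, so Fubini's theorem gives $\Theta(G)>0$.\fin

\subsection{A conditional local limit theorem}
Until the end of Section 6.4 we assume (H1)--(H4) and condition on $(X_i,\delta_i,s_i^0)_{i\le n}$. With probability tending to one, these data have the following properties.
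\begin{itemize}
\item[(D1)] The conditional probability of $\Omega^c$ is negligible.
\item[(D2)] For each sign $\sigma$, the measure with mass $2/n$ at each $a_i$ such that $s_i^0=\sigma$ equals $\mu$ up to $O(Ln^{-1/2})$. This holds uniformly on half-spaces, and on the functions of $a$, Lipschitz in $(t,t')$, used in Step 1 below. Also, on $V$, $\sum s_i^0\dot f_i(\beta)=\sqrt nZ_n+O(L)$ and $\sum\delta_i\dot f_i\dot f_i\T=nI_d+O(L\sqrt n)$.
\item[(D3)] For some $c_1>0$, all $\beta\in U$ and all $0<\|\xi\|\le n$, at most $n\mu(\R^d)/4$ indices satisfy $|\sin(\xi\T\dot f_i(\beta))|\le c_1\min(1,\|\xi\|)$.
\end{itemize}
Here (D1) follows from Markov's inequality, and (D2) from the Vapnik--Chervonenkis and Hoeffding inequalities. For (D3), fix a large $H$. If $\|\xi\|\le H$, the event for one index is covered by $O(H)$ slabs, so its probability is at most $CHc_1^\kappa$. If $\|\xi\|>H$, (H3) and the Erd\H os--Tur\'an inequality bound it by $C(c_1+H^{-\kappa})$. Choose $H$, then $c_1$, and apply Hoeffding's inequality on a net.

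By Skorokhod's representation, it is enough to treat a deterministic sequence of such data with $(Z_n,G_n)\to(Z,G)$, where $G\ne0$ and $\|Z\|^2\ne c$. Constants may depend on this sequence. The errors are now independent, with densities $2e(y)1\{s_i^0y>0\}$.

Let $\Lambda$ be the set of $\beta\in\beta^0+n^{-1}\mathbb Z^d$ with $|\zeta|\le L_1$, where
\[
\zeta=n^{1/4}(c-\|z\|^2),\qquad u=z/\|z\|,\qquad \gamma=2\sqrt c\,G_nu .
\]
Here $L_1\to\infty$ is a power of $\log n$, so large that on $\Omega$ every lattice cube $\beta+Q/n$ meeting $\{|l_n-c|\le L_0/n\}$ has its centre in $\Lambda$. We have $|\Lambda|\le Ln^{d/2-1/4}$, and $1/C\le\|t\|\le C$ on $\Lambda$. For $\beta\in\Lambda$ the density of $y_i(\beta)$ is at most $C/n$. Unless $|a_i\T t|\le Ln^{-1/2}$, on $[-R,R]$ it equals
\begin{equation}\label{dens}
n^{-1}(2e_0+o(1))\,1\{s_i^0a_i\T t>0\}.
\end{equation}
In view of (\ref{e4}), the distance to the level $c$ is measured by
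\[
b(s,\beta)=n\big(c-(S\T B^{-1}S)(s,\beta)\big)-\psi(\beta).
\]
Take a fixed number of points $\beta_j\in\Lambda$, and $R'\le R$. For each $j$, reveal the indices with $|y_i(\beta_j)|\le R'$, together with their errors, and suppose that there are at most $\log^4n$ of them. Let $s^j$ be $s(\beta_j)$ with these coordinates replaced by prescribed values in $\{-1,0,1\}$. Put $b_j=b(s^j,\beta_j)$, and let $\PP'$ be the probability given what has been revealed.

\begin{lemma}\label{Lllt}
The following hold uniformly.

(i) If $u_1,\dots,u_k$ are at least $\eta$ apart and $W_j\subset[-L,L]$ are intervals, then
\[
\PP'[b_j\in W_j,\ j\le k]=n^{-3k/4}\Big(\varphi(\zeta_1,\dots,\zeta_k)\prod_j|W_j|+O(n^{-1/5})\Big).
\]
Here $\varphi$ is a centred normal density. Its covariance depends only on $n$ and $(u_1,\dots,u_k)$, is Lipschitz in the $u_j$, and has eigenvalues in $[\eta/C,C]$, or in $[1/C,C]$ if $k=1$.

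(ii) Let $R'$ be constant, let $u_1,\dots,u_k$ be at least a fixed $\epsilon>0$ apart, and let $\|\beta_{k+1}-\beta_1\|=m/n$ with $r\le m\le C\eta\sqrt n$. Then
\[
\PP'[|b_j|\le L,\ j\le k+1]\le Ln^{-3k/4}(nm)^{-1/2}.
\]
This probability is negligible unless $\big|\|z_{k+1}\|^2-\|z_1\|^2\big|\le L\sqrt{m/n}$.
\end{lemma}

\pf{Lemma \ref{Lllt}}
Let $S_j=S(s^j,\beta_j)$. Under $\PP'$, the matrices $B(s^j,\beta_j)$ and the numbers $\psi(\beta_j)$ are constant. The unrevealed errors are independent, each conditioned to avoid a bounded number of intervals of length $2R'/n$.

{\it Step 1: moments.} An unrevealed sign $s_i(\beta_j)$ differs from $s_i^0$ with probability $2e_0(s_i^0a_i\T t_j)_+/\sqrt n+O(L/n)$. For fixed $i$ these events are nested. By (D2),
\[
\E'S_j=\sqrt n\,z_j+O(L),\qquad \mathrm{Cov}'(S_j,S_l)=\sqrt n\,\Sigma(t_j,t_l)+O(L),
\]
where $\Sigma(t,t')=2e_0\int aa\T\big(|a\T t|+|a\T t'|-|a\T(t-t')|\big)\mu(da)$ is Lipschitz. Outside an event of negligible probability, $S_j$ is within $Ln^{1/4}$ of its mean and, in case (ii), $S_{k+1}-S_1$ is within $L\sqrt m$ of its mean.

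{\it Step 2: the characteristic function.} Let $\chi$ be the characteristic function of $(S_j)_j$. In case (i) put $m=\eta\sqrt n$, or $m=\sqrt n$ if $k=1$. In both cases, $\beta^0$ and the $\beta_j$ are at least $m/(Cn)$ apart, and $m/R'\to\infty$. We claim that
\begin{equation}\label{cf}
|\chi(\xi)|\le\exp\big(-m\min(1,\|\xi\|^2)/C\big),\qquad\|\xi\|\le n .
\end{equation}
Choose $j$ with $\|\xi_j\|$ maximal. By (\ref{slab}), (D2) and (D3), at least $n/C$ unrevealed indices satisfy
\[
s_i^0a_i\T t_j\ge1/C,\qquad |a_i\T(t_j-t_l)|\ge\|t_j-t_l\|/C\ \ (l\ne j),\qquad |\sin(\xi_j\T\dot f_i(\beta_j))|\ge c_1\min(1,\|\xi_j\|).
\]
For such $i$, the phase $\theta_i=\sum_ls_i(\beta_l)\xi_l\T\dot f_i(\beta_l)$ is a step function of $\varepsilon_i$. It takes one value with probability at least $1/2$, namely when no sign changes. On the two sides of the point $f_i(\beta_j)-f_i(\beta^0)$ it takes two values differing by $2\xi_j\T\dot f_i(\beta_j)$, each with probability at least $m/(Cn)$. With $\theta_i'$ an independent copy,
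\[
1-|\E'e^{\mathrm i\theta_i}|^2=2\E'\sin^2\frac{\theta_i-\theta_i'}2\ge\frac m{Cn}\sin^2(\xi_j\T\dot f_i(\beta_j)).
\]
Multiplying over $i$ gives (\ref{cf}). Letting $\xi\to0$ shows that the covariance of $(S_j)_j$ is at least $m/C$ times the identity.

In case (ii), for $\|\xi\|\le1$, repeat the argument with $\beta_1$ and $\beta_{k+1}$ treated as one point. Their combined jump is $2(\xi_1+\xi_{k+1})\T\dot f_i(\beta_1)+O(n^{-1/2})$, so
\begin{equation}\label{cf2}
|\chi(\xi)|\le C\exp\big(-\sqrt n\,\|(\xi_1+\xi_{k+1},\xi_2,\dots,\xi_k)\|^2/C\big).
\end{equation}

{\it Step 3: smoothing.} Add to $(S_j)_j$ an independent vector $\Xi/n$, where $\Xi$ has a Schwartz density whose Fourier transform is supported in the unit ball. Outside an event of negligible probability, this changes each $b_j$ by less than $n^{-1/3}$. So it suffices to treat the smoothed vector. It has a density $q$, given by Fourier inversion over $\|\xi\|\le n$.

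{\it Step 4: proof of (i).} The third absolute central moments of the summands add up to $O(\sqrt n)$. Use Taylor's formula for $\|\xi\|\le n^{-1/4}/\eta$, and (\ref{cf}) elsewhere. It follows that the density of $(n^{-1/4}(S_j-\E'S_j))_j$ is uniformly within $n^{-1/4+o(1)}$ of the normal density with covariance $(\Sigma(t_j,t_l))$. With the same error, we may replace $t_j$ by the point $\bar t_j$ at which $z=\sqrt c\,u_j$.

Write $n^{-1/4}(S_j-\E'S_j)=\alpha_ju_j+\alpha_j^\perp$, with $\alpha_j^\perp$ orthogonal to $u_j$. By Step 1 we may restrict all coordinates to be $O(L)$. There
\[
n^{-3/4}b_j=\zeta_j-2\sqrt c\,\alpha_j+O(Ln^{-1/4}),\qquad n^{-3/4}\,\partial b_j/\partial\alpha_j=-2\sqrt c+O(Ln^{-1/4}).
\]
For fixed $\alpha_j^\perp$, the condition $b_j\in W_j$ thus places $2\sqrt c\,\alpha_j$ in an interval of length $n^{-3/4}(|W_j|+O(Ln^{-1/4}))$, within $Ln^{-1/4}$ of $\zeta_j$. The normal density has Lipschitz constant $n^{o(1)}$. Integration over the $\alpha_j^\perp$ gives (i), with covariance $(4c\,u_j\T\Sigma(\bar t_j,\bar t_l)u_l)_{j,l}$.

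{\it Step 5: proof of (ii).} Use the geometric mean of (\ref{cf}) and (\ref{cf2}) for $\|\xi\|\le1$, and (\ref{cf}) elsewhere. This gives $q\le Cn^{-dk/4}m^{-d/2}$. The condition $|b_j|\le L$ confines $S_j$ to an ellipsoidal shell of thickness $Ln^{-1/2}$. By Step 1, the relevant set has volume at most $L(n^{-1/2}n^{(d-1)/4})^k\,n^{-1/2}m^{(d-1)/2}$, and the bound follows.

On this event $\|S_j\|^2=nc+O(L\sqrt n)$. On the other hand, by Step 1 and since $m\le\sqrt n$,
\[
(S_{k+1}-S_1)\T(S_{k+1}+S_1)=n(\|z_{k+1}\|^2-\|z_1\|^2)+O(L\sqrt{nm}).
\]
This proves the last claim.\fin

\subsection{The region at scale $1/n$}
At $\beta\in\Lambda$ we use the coordinate $x=n(\beta'-\beta)$. We approximate the local walls by the hyperplanes $a_i\T x=y_i$, where $y_i=y_i(\beta)$. A {\it face} of this arrangement is identified with its sign vector $s=(\sgn(y_i-a_i\T x))_i$, completed by $s(\beta)$ at the other indices. Cells are the open faces. We call $\beta$ {\it generic} if it has between $d$ and $\log^4n$ local indices and:
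\begin{itemize}
\item[(a)] any $d$ of the vectors $\gamma$ and $a_i$ ($i$ local) have determinant at least $\eta$ in absolute value;
\item[(b)] each vertex $v$ is at least $\eta$ from $\partial Q$, and $|y_j-a_j\T v|\ge\eta$ for all local $j$ other than the $d$ which define $v$;
\item[(c)] $|u\T\sum_i(s_i'-s_i)a_i|\ge\eta$ for any two distinct faces $s,s'$.
\end{itemize}
Since $m$ hyperplanes have $O(m^d)$ faces, a generic point has at most $L$ faces. A face $s$ is {\it regular} if $|b(s,\beta)-\gamma\T v|\ge\eta$ for all vertices with $\|v\|\le R$. The point $\beta$ is {\it critical} if $|l_n-c|\le L_0/n$ somewhere in its cube. It is {\it bad} if it is critical and either is not generic or has an irregular face.

For generic $\beta$, let $J^+(\beta)$ be the number of regular cells $P$ of diameter at most $3r$, with lowest vertex in $Q$ and with $b(P,\beta)\in W^+(P)$. Define $J^-(\beta)$ in the same way with the highest vertex and $W^-$. Put $J^\pm(\beta)=0$ if $\beta$ is not generic. We call these the {\it counted cells}, of type $+$ or $-$.

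\begin{lemma}\label{Lgeo}
On $\Omega$, the counted cells of type $+$ correspond injectively to islands, and those of type $-$ to holes. Two different counted cells belong to points of $\Lambda$ more than $r/n$ apart. An island or hole which is not obtained in this way lies within $3r/n$ of the set of bad points.
\end{lemma}

\pf{Lemma \ref{Lgeo}}
{\it Step 1: straightening.} This is the usual isotopy argument. Let $\beta$ be generic, $s$ a regular face, and $b=b(s,\beta)$. On $\|x\|\le10r$ consider
\[
F_i(x)=y_i(\beta+x/n)\quad(i\text{ local}),\qquad F_0(x)=n\big(c-\ell(s,\beta+x/n)\big).
\]
By (H2), (\ref{e2}) and (\ref{e4}), they are within $Ln^{-1/4}$, in $C^1$ norm, of $y_i-a_i\T x$ and $b-\gamma\T x$. Let $F_j^\tau$, $0\le\tau\le1$, interpolate linearly from these affine functions to the $F_j$.

By (a), (b) and regularity, at most $d$ of the $F_j^\tau$ vanish at any point, and their gradients have least singular value at least $\eta/C$. Near that point, the equations $(\nabla F_j^\tau)\T\omega=-\partial_\tau F_j^\tau$ for these $j$ have a $C^1$ solution $\omega$ with $\|\omega\|\le n^{-1/5}$. Glue these solutions with a partition of unity. The resulting flow preserves the zero set, and hence the sign, of each $F_j^\tau$. At $\tau=1$ it gives a homeomorphism $\Phi$ from $\{\|x\|\le9r\}$ onto a set containing $\{\|x\|\le8r\}$. It moves points by at most $n^{-1/5}$, and $F_j\circ\Phi$ has the sign of the corresponding affine function.

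The same argument without $F_0$ shows that, at a generic point, every sign vector occurring in $\|x\|\le8r$ is a face.

{\it Step 2: a criterion.} Suppose also that $|b|\le L$. By (\ref{e1}) and (\ref{e3}), for any other face $s'$,
\begin{equation}\label{jump}
\ell(s',\beta+x/n)-c=2\sqrt{c/n}\,\Big(u\T\sum_i(s_i'-s_i)a_i+O(Ln^{-1/4})\Big).
\end{equation}
By (c), this exceeds $L_0/n$ in absolute value. By Lemma \ref{Ldesc}, the points with sign vector $s'$ belong to the main body or to the exterior, according to the sign in (\ref{jump}).

If $s_j=0$ for a local $j$, the two faces obtained by setting $s_j=\pm1$ have opposite signs in (\ref{jump}), and both contain the face $s$ in their closure. So $s$ carries no point of an island or hole.

Now let $s$ be a cell $P$ of diameter at most $3r$ which meets $2Q$. Its outer normals are the vectors $s_ja_j$. By (\ref{jump}), $l_n<c-L_0/n$ on the image of the relative interior of a descending facet, and $l_n>c+L_0/n$ on the image of any boundary face lying only in ascending facets. The set
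\[
\mathcal K=CR_n\cap\Phi(P)=\Phi(P\cap\{\gamma\T x\le b\})
\]
is connected and relatively open in $CR_n$. If $\bar P\cap\{\gamma\T x\le b\}$ meets no descending facet, $\mathcal K$ is also relatively closed. If it meets one, then by regularity it meets its relative interior, and $\mathcal K$ is attached to the main body. Hence $\mathcal K$ is an island if $b\in W^+(P)$, and otherwise $\Phi(P)$ meets no island. In the same way, $\Phi(P\cap\{\gamma\T x>b\})$ is a hole if $b\in W^-(P)$, and otherwise $\Phi(P)$ meets no hole. Since $d\ge2$, some ascending facet meets some descending facet, so $W^+(P)\cap W^-(P)=\emptyset$.

{\it Step 3: counting.} We treat islands; holes are symmetric. Let $v$ be the lowest vertex of $P$. By (a), $\gamma\T(x-v)\ge\eta\|x-v\|/C$ on $\bar P$. So every minimiser of $\ell(s,\cdot)$ on $\bar{\mathcal K}$ is within $Cn^{-1/5}/\eta<\eta$ of $v$. By (b), if $v\in Q$ the minimisers are interior to $Q$, and otherwise they are outside $Q$. An island is therefore counted at most once.

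A second counted cell, at a lattice point within $r/n$, would give points of an island or hole in $\|x\|\le2r$. By (\ref{jump}) they lie in $\Phi(P)$. By Step 2 they then belong to the same island, a contradiction.

Finally, let an island $\mathcal K$ contain a point farther than $3r/n$ from every bad point. The centre of a cube containing that point is critical and not bad. The sign vector of the point is thus a regular face with $|b|\le L$, and by Step 2 it is a cell. By convexity and Lemma \ref{Lexp}(ii), this cell has diameter at most $3r$. So $\mathcal K$ has the form found in Step 2, and its diameter in $\beta$ is at most $r/n$. Choose a cube which meets $\mathcal K$ and contains a minimiser of $\ell(s,\cdot)$ on $\bar{\mathcal K}$. Its centre is again critical and not bad, and $\mathcal K$ is counted there.\fin

\begin{lemma}\label{Lbad}
The number of bad points is $O_{\PP}(L\eta^{\kappa/d}n^{d/2-1})$.
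\end{lemma}

\pf{Lemma \ref{Lbad}}
Since $G\ne0$, the inequality $\|\gamma\|<\eta^{1/d}$ holds for at most a fraction $C\eta^{1/d}$ of $\Lambda$. We claim that each other point fails to be generic with probability at most $L\eta^{\kappa/d}$.

By (\ref{dens}), the condition on the number of local indices fails with negligible probability. The expected number of vertices within $\eta$ of $\partial Q$ is $O(\eta)$, because the $y_i$ have densities at most $C/n$ and the $a_i$ are bounded. In every other failure, some local pair $(a_j,y_j)$ lies in a set $\mathcal E$ determined by the other local data:
\begin{itemize}
\item for (a), by Gram--Schmidt starting from $\gamma$ when it is present, $a_j$ lies in one of $L$ slabs of width $2\eta^{1/d}$;
\item for (b), $y_j$ is within $\eta$ of one of $L$ numbers $a_j\T v$;
\item for (c), choose $j$ with $s_j\ne s_j'$. The other coordinates of $s$ and $s'$ are faces of the arrangement without $j$, so $a_j$ lies in one of $L$ slabs of width $2\eta$.
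\end{itemize}
Index $j$ is nonlocal with probability at least $1/2$, independently of the others. So, at the cost of a factor 2, we may compute $\mathcal E$ from all the local data, which makes it the same set for every $j$. The probability of failure is then at most
\[
\frac Cn\,\E\sum_j\int_{-R}^R1\{(a_j,y)\in\mathcal E\}\,dy\le L\eta^{\kappa/d},
\]
by (\ref{slab}) and (D2). This proves the claim.

With probability tending to one, no point of $V$ has more than $4d$ indices with $|y_i|\le n^{-1/4}$. Indeed, a net of mesh $n^{-5/4}$ has $Ln^{3d/4}$ points, and each contributes $O(n^{-d})$. On this event, every sign vector occurring in the cube of $\beta$ differs from a face in at most $4d$ local coordinates, even when $\beta$ is not generic. This leaves at most $L$ candidates, determined by the local data. On $\Omega$, a critical point has $|b(s,\beta)|\le L$ for one of them.

By Lemma \ref{Lllt}(i) with $k=1$ and $R'=R$, this has conditional probability at most $Ln^{-3/4}$. By the same lemma, an irregular face occurs at a generic point with conditional probability at most $L\eta n^{-3/4}$. Summing over $\Lambda$ finishes the proof.\fin

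\subsection{The nonlinear model}

\pf{Theorems \ref{T2} and \ref{T3}}
Put $v_n=n^{d/2-1}$ and fix types $\sigma_1,\dots,\sigma_k$. Let $H_k(\epsilon)$ be the number of ordered $k$-tuples of counted cells of these types whose directions $u$ are at least $\epsilon$ apart. All counts of this kind are polynomially bounded, so $\Omega^c$ does not affect their moments.

{\it Step 1: separated cells.} The local data at $\beta$ determine which cells can be counted and, for each, the set of values of $b$ for which it is counted. These sets are unions of at most $L$ intervals in $[-L,L]$. Let $w^\pm(\beta)$ be the sum of their lengths. For directions at least $\eta$ apart, Lemma \ref{Lllt}(i) gives
\begin{equation}\label{mom}
\E\prod_jJ^{\sigma_j}(\beta_j)=n^{-3k/4}\Big(\varphi(\zeta_1,\dots,\zeta_k)\,\E\prod_jw^{\sigma_j}(\beta_j)+O(Ln^{-1/5})\Big).
\end{equation}
Let the $u_j$ converge to distinct limits, still denoted $u_j$, with $Gu_j\ne0$. An index which is local at two points satisfies $|a_i\T(t_j-t_l)|\le Ln^{-1/2}$. By (\ref{slab}) and (D2), the expected number of such local indices tends to 0. By (\ref{dens}), (D2) and the Poisson limit theorem, the $k$ local arrangements converge to independent Poisson processes of intensity $e_0\,\mu(da)\,dy$.

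The limit arrangements are almost surely in general position with respect to $u_j$, $Gu_j$ and $Q$, so the sums of the lengths $|W^\pm|$ are continuous at them. Genericity has probability tending to one, and regularity removes a length at most $L\eta$. Moreover, (\ref{UI}) applies to $w^\pm$, with $T$ truncated at $3r$, and by (\ref{dens}) it bounds all their moments uniformly. The reflection $x\mapsto-x$ preserves the Poisson process and exchanges $|W^+|$ and $|W^-|$. By scaling, therefore,
\[
\E\prod_jw^{\sigma_j}(\beta_j)\longrightarrow\prod_j2\sqrt c\,e_0^{d-1}D(u_j,Gu_j).
\]
Now sum (\ref{mom}) over $\Lambda^k$. The error terms add up to $o(v_n^k)$. Across a cube $\varphi$ varies by $n^{-1/4+o(1)}$, so each sum may be replaced by an integral with respect to
\[
n^d\,d\beta=(1+o(1))\,n^{d/2-1/4}\,\frac{c^{d/2-1}}{2(2e_0)^d}\,d\zeta\,du .
\]
The integral of $\varphi$ over $[-L_1,L_1]^k$ tends to 1. Dominated convergence in $(u_1,\dots,u_k)$ and (\ref{Theta}) give
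\begin{equation}\label{sep}
\lim_{n\to\infty}v_n^{-k}\,\E H_k(\eta)=\lim_{\epsilon\to0}\lim_{n\to\infty}v_n^{-k}\,\E H_k(\epsilon)=\Theta(G)^k .
\end{equation}

{\it Step 2: close cells.} Call two counted cells {\it close} if their directions are less than $\eta$ apart. Let $H_k'(\epsilon)$ be the number of pairs formed by a tuple counted in $H_k(\epsilon)$ and another counted cell, close to one of its members. On $\Omega$, by Lemma \ref{Lgeo}, the two close cells belong to points at distance $m/n$ with $r\le m\le C\eta\sqrt n$.

A counted cell has $|b|\le L$, and its sign vector agrees with $s(\beta)$ at the hyperplanes which miss $Q$. So Lemma \ref{Lllt}(ii) applies with constant $R'$, with at most $L$ choices of signs. By its last claim, for $m$ in a dyadic range only $Lm^{d-1/2}$ positions of the additional point contribute. Hence
\begin{equation}\label{close}
\E[H_k'(\epsilon)1_\Omega]\le Lv_n^k\sum_{m\ \text{dyadic}}m^{d-1/2}(nm)^{-1/2}\le L\eta^{d-1}v_n^{k+1}=o(v_n^{k+1}).
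\end{equation}

{\it Step 3: $d=2$.} Here $v_n=1$. Let $I^\pm$ be the numbers of counted cells of each type which are close to no other. If $k_+$ of the types are $+$ and $k_-$ are $-$, the falling factorials satisfy
\[
H_k(\epsilon)-H_k'(\epsilon)\le(I^+)_{k_+}(I^-)_{k_-}\le H_k(\eta).
\]
By (\ref{sep}) and (\ref{close}), the joint factorial moments tend to $\Theta(G)^{k_++k_-}$. So $(I^+,I^-)$ converges to two independent Poisson variables of mean $\Theta(G)$. With probability tending to one there are no close cells, by (\ref{close}), and no bad points, by Lemma \ref{Lbad}. Then $N_n^\pm=I^\pm$ by Lemma \ref{Lgeo}. Averaging over $G$ proves Theorem \ref{T2}.

{\it Step 4: $d\ge3$.} Let $J=\sum_\beta J^+(\beta)$, and take all types equal to $+$. Then $J=H_1$ and $J^2\le J+H_2(\eta)+H_1'$. By (\ref{sep}), (\ref{close}) and Chebyshev's inequality, $J/v_n\to\Theta(G)$ in probability.

For each cell, the values $b\in W^+(P)$ for which $P\cap\{\gamma\T x\le b\}$ contains no ball of radius $2/\log n$ form an interval. The total length of these intervals tends to zero in probability, by the Poisson convergence of Step 1. The computation of Step 1 with $k=1$ shows that such cells number $o_{\PP}(v_n)$. Since $\Phi$ moves points by at most $n^{-1/5}$, the other counted islands contribute to $\bar N_n^+$.

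By Lemmas \ref{Lgeo} and \ref{Lbad}, the uncounted islands have total volume $O_{\PP}(L\eta^{\kappa/d}v_nn^{-d})$. So only $o_{\PP}(v_n)$ of them contain a ball of radius $1/(n\log n)$. Thus $\bar N_n^+/v_n\to\Theta(G)$ in conditional probability. The same argument applies to holes, and Theorem \ref{T3} follows.\fin

\subsection{The linear model}

\pf{Theorem \ref{Tlin}}
We no longer condition. Here $a_i=X_i$ and (\ref{slab}) holds with exponent 1, so Lemmas \ref{Lexp} and \ref{Ldesc} apply. The walls are hyperplanes in general position, and $l_n$ and $S$ are constant on each face.

On $\Omega$, let $F$ be a face in an island, with sign vector $s$, and put $w=S/\|S\|$ on $F$. The face is bounded, by Lemma \ref{Lexp}(ii). Let $v$ be a vertex of $\bar F$ which maximises $w\T\beta$, and number its walls $1,\dots,d$. Optimality gives
\[
w=\sum_{j=1}^dp_j\tilde a_j,\qquad p_j\ge0,
\]
where $\tilde a_j=s_ja_j$ if $s_j\ne0$, and $\tilde a_j$ is one of $\pm a_j$ if $s_j=0$.

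Change $s_j$ to the value $s_j'$ with $s_j'a_j=s_ja_j-\tilde a_j$. This gives a face which lies in $\bar F$ or contains $F$ in its closure. On it $l_n\ge c-L_0/n$, since otherwise $F$ would be attached to the main body. By (\ref{e3}), $w\T\tilde a_j\le\epsilon$ for every $j$, where $\epsilon=Ln^{-1/2}$.

Suppose that $p_1$ is the largest coefficient, and put $q_j=p_j/p_1\in[0,1]$. The numbers $q_jw\T\tilde a_j$ are at most $\epsilon$, and their sum is $1/p_1>0$. Hence
\begin{equation}\label{flat}
\Big\|\tilde a_1+\sum_{j\ge2}q_j\tilde a_j\Big\|=\frac1{p_1}\le d\epsilon,\qquad q_j|w\T a_j|\le C\epsilon\quad(j\ge2).
\end{equation}
A hole leads to (\ref{flat}) in the same way, using $-w$. In (\ref{flat}) we may replace $w$ by $w_v=S(v)/\|S(v)\|$, which differs from it by $O(n^{-1/2})$. Since the walls through $v$ have sign zero at $v$, $w_v$ is a function of $v$ and of the other $n-d$ observations.

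By (\ref{flat}), $|\det(a_1,\dots,a_d)|\le C\epsilon$. Also, $a_1$ lies within $d\epsilon$ of a parallelotope with $d-1$ sides of lengths at most $Ch_j$, where $h_j=\min(1,\epsilon/|w_v\T a_j|)$. This neighbourhood has volume at most $C\epsilon\prod_{j\ge2}(\epsilon+h_j)$, and for fixed $w_v$ we have $\E h_j\le C\epsilon\log n$.

Given the $a_j$ and the other observations, the vertex $v$ has density at most $C|\det(a_1,\dots,a_d)|$. So the expected number of vertices in $V$ satisfying (\ref{flat}) is at most
\[
Cn^d\,\mathrm{vol}(V)\,\epsilon^{d+1}\log^{d-1}n\le Ln^{-1/2}.
\]
The theorem follows from Markov's inequality.\fin

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bates, D.M., Watts, D.G. (1980). Relative curvature measures of nonlinearity. {\it J. Roy. Statist. Soc. B} 42, 1--25.
\item Chernozhukov, V., Hansen, C., Jansson, M. (2009). Finite sample inference for quantile regression models. {\it J. Econometrics} 152, 93--103.
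\item Ciuperca, G. (2010). Random nonlinear model with missing responses. arXiv:1005.3162.
\item Coudin, E., Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. {\it Econometrics J.} 12, S19--S49.
\item Hall, P., La Scala, B. (1990). Methodology and algorithms of empirical likelihood. {\it Internat. Statist. Rev.} 58, 109--127.
\item Hamilton, D.C., Watts, D.G., Bates, D.M. (1982). Accounting for intrinsic nonlinearity in nonlinear regression parameter inference regions. {\it Ann. Statist.} 10, 386--393.
\item Liang, H., Chen, J. (2023). Global consistency of empirical likelihood. arXiv:2303.16410.
\item Molanes Lopez, E.M., Van Keilegom, I., Veraverbeke, N. (2009). Empirical likelihood for non-smooth criterion functions. {\it Scand. J. Statist.} 36, 413--432.
\item Owen, A.B. (1990). Empirical likelihood ratio confidence regions. {\it Ann. Statist.} 18, 90--120.
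\item Peng, H., Schick, A. (2018). Maximum empirical likelihood estimation and related topics. {\it Electron. J. Statist.} 12, 2962--2994.
\item Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. {\it Ann. Statist.} 40, 1714--1736.
\item Schneider, R., Weil, W. (2008). {\it Stochastic and Integral Geometry}. Springer.
\item Stein, E.M. (1993). {\it Harmonic Analysis}. Princeton University Press.
\item Wang, P., D\'iaz, M., Jiang, L. (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.
\item Whang, Y.-J. (2006). Smoothed empirical likelihood methods for quantile regression models. {\it Econometric Theory} 22, 173--205.
\end{list}

\end{document}
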